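# Detecting GLARMA(1,1) Dependence in Binomial Time Series: The Minimax Rate Can Be as Slow as $n^{-1/10}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score tests for serial dependence in binomial time series are designed for a GLARMA noise process of size $n^{-1/2}$. We show that no test has this sensitivity uniformly when the autoregressive nuisance parameter is unknown and may approach one. We find the minimax rate of detection in the GLARMA(1,1) model whose only regressor is an intercept in a compact set. The number of trials is constant, the nuisance parameter is bounded away from $-1$, and the noise is below a small constant. For binary responses, when success probability $1/2$ is allowed, the rate is $n^{-1/10}$ with Pearson residuals and $n^{-1/6}$ with identity or score residuals. In the remaining cases it is $n^{-1/4}$. The rates are attained by tests that do not fit the GLARMA model.

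**Keywords:** Binomial time series; Observation driven models; Minimax testing; Nuisance parameter; All-pass filter.

## 1 Introduction

Before a dynamic model is fitted to a binomial series, it is usual to test whether one is needed. Dunsmuir and He (2016) derive score, likelihood ratio and Wald tests against generalized linear autoregressive moving average (GLARMA) alternatives and study their null distributions. The autoregressive parameter is not identified under the null, and they maximize over it as in Davies (1987). If the tests do not reject, the analyst proceeds with ordinary logistic regression. This paper determines how much dependence can escape such a test, however the test is improved.

For linear ARMA(1,1) alternatives, Andrews and Ploberger (1996) prove that supremum tests are asymptotically admissible. They also prove consistency against weakly stationary, strongly mixing alternatives other than white noise. Hannan (1982) shows that the likelihood ratio statistic diverges when the nuisance parameter is unrestricted. Closest to our construction are all-pass models, which are uncorrelated but are independent only in the Gaussian case. See Breidt et al. (2001), Andrews et al. (2007) and, for tests, Lanne et al. (2012). We know of no earlier minimax rate for the GLARMA testing problem.

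Given the past, let $Y_t$ be binomial with $m$ trials and success probability $\pi_t=e^{W_t}/(1+e^{W_t})$, where
$$
W_t=\beta+Z_t,\qquad Z_{t+1}=\omega Z_t+\psi e_t,\qquad Z_1=0. \tag{1}
$$
The residuals are $e_t=\sigma_t^{-\gamma}(Y_t-m\pi_t)$, with $\sigma_t^2=m\pi_t(1-\pi_t)$. The values $\gamma=0,1,2$ give identity, Pearson and score residuals. We observe $Y_1,\dots,Y_n$ and test $H_0:\psi=0$.

For fixed $\omega$, the local alternatives have $Z_t$ of order $n^{-1/2}$. One might expect an unknown $\omega$ to cost at most a logarithmic factor. We show that it costs a power of $n$ once $\omega$ may approach one. For binary data with Pearson residuals and $\beta=0$, noise of any order $o(n^{-1/10})$ can be hidden from every test.

Section 2 states the minimax rates. Section 3 constructs the undetectable alternatives, Section 4 gives tests that attain the rates, and Section 5 concludes. The proofs are in the Supplementary Materials.

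## 2 GLARMA(1,1) Models

### 2.1 The size of an alternative

Let $\pi_0=e^\beta/(1+e^\beta)$ and $\sigma^2=m\pi_0(1-\pi_0)$. Write $P_0$ and $E_0$ for the null law and expectation with intercept $\beta$. Put
$$
\xi_t=\frac{Y_t-m\pi_0}{\sigma},\quad z_t=\sigma Z_t,\quad \alpha=\sigma^{2-\gamma}\psi,\quad K(z)=\log E_0e^{z\xi_1},\quad D(z)=K''(z)^{-\gamma/2}.
$$
Given the past, $\xi_t$ has density $e^{z_t\xi-K(z_t)}$ with respect to its null law, and
$$
z_{t+1}=\omega z_t+\alpha\varepsilon_t,\qquad \varepsilon_t=D(z_t)\{\xi_t-K'(z_t)\}. \tag{2}
$$

We measure the size of $\delta=(\beta,\psi,\omega)$ by
$$
\rho_n=|\alpha|\Big(\sum_{j=0}^{n-1}\omega^{2j}\Big)^{1/2}.
$$
For Pearson residuals this is exactly the standard deviation of $z_{n+1}$. For all three residuals, $n\alpha^2/(1-\omega^2)$ is the squared distance from the null in the information metric of Dunsmuir and He. The quantity $n\rho_n^2$ is its finite sample version.

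### 2.2 Minimax rates of detection

**Condition 1.** The number of trials $m\ge1$ and the residual type $\gamma\in\{0,1,2\}$ are fixed. The intercept lies in a nonempty compact set $\mathcal B$, which may be a single point.

**Condition 2.** The nuisance parameter lies in $[\omega_{\mathcal L},1)$ for a fixed $\omega_{\mathcal L}\in(-1,1)$.

The minimax sum of error probabilities is
$$
\mathcal R_n(\underline\rho,\bar\rho)=\inf_\phi\Big\{\sup_{\beta\in\mathcal B}E_0\phi+\sup_{\delta:\ \underline\rho\le\rho_n\le\bar\rho}E_\delta(1-\phi)\Big\}.
$$
The infimum is over all randomized tests, and an empty supremum is zero. Define $k$ and $\tau_n=n^{-1/(2k-2)}$ as follows.

| Case | $k$ | $\tau_n$ |
|---|---|---|
| $m=1$, $0\in\mathcal B$, Pearson residuals | 6 | $n^{-1/10}$ |
| $m=1$, $0\in\mathcal B$, identity or score residuals | 4 | $n^{-1/6}$ |
| $m\ge2$ or $0\notin\mathcal B$ | 3 | $n^{-1/4}$ |

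**Theorem 1.** *In model (1), under Conditions 1 and 2, if $\underline\rho_n=o(\tau_n)$ then $\mathcal R_n(\underline\rho_n,\bar\rho)\to1$ for every $\bar\rho>0$.*

**Theorem 2.** *In model (1), under Conditions 1 and 2, for every $\eta>0$ there are $C,\bar\rho>0$ such that $\mathcal R_n(C\tau_n,\bar\rho)\le\eta$ for all $n$.*

Below $\tau_n$, therefore, the worst case power of any test is asymptotically no greater than its size. Theorem 1 remains true when arbitrary regressors are added to (1), provided their unknown coefficients are allowed to be zero, since this only enlarges both hypotheses.

## 3 Undetectable Alternatives

Fix $\beta\in\mathcal B$, taking $\beta=0$ if $k>3$. For $h>0$ let $P_h$ be the law of the sample when
$$
\omega=(1+h^2)^{-1/2},\qquad \alpha=-h^2. \tag{3}
$$
Then $\rho_n^2=h^2(1+h^2)(1-\omega^{2n})$. Hence $\rho_n\sim h$ if $h\to0$ and $nh^2\to\infty$.

**Theorem 3.** *For this $\beta$, and any sequence with $n^{-1/3}\le h_n=o(\tau_n)$,*
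$$
\lim_{T\to\infty}\limsup_{n\to\infty}\Big\|\frac1T\int_0^TP_{h_ne^s}\,ds-P_0\Big\|_{TV}=0 .
$$

Each law in this mixture is far from the null. Under $P_h$ the log-likelihood ratio is $\{1/2+o_P(1)\}nh^2$, by the remark after Lemma 5. For $k=6$ this can be almost of order $n^{4/5}$. Three features of (3) explain why the mixture is nevertheless close to $P_0$.

First, linearizing (2) makes $\xi_t$ an ARMA(1,1) process with coefficients $\omega$ and $\omega-\alpha=1/\omega+O(h^4)$. This is nearly all-pass. For given data the recursion is expanding, and the state is essentially a function of future observations. Shayevitz and Feder (2011) use expanding recursions with a random initial state to produce exactly independent outputs. Identity (S5) below is an approximate version of that property.

Second, the initial state in (1) is zero rather than random, and this constrains the future observations. The nuisance parameter absorbs the constraint. Under the null, the initial state implied by the data, viewed as a function of $s$, converges to the centered stationary Gaussian process $\mathcal G$ with covariance $\operatorname{sech}(s-s')$. The constraint is met at each of its zeros. This process is familiar from the real zeros of random polynomials (Dembo et al., 2002).

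Third, the departure from independence caused by nonlinearity is governed, for binary data, by
$$
d(z)=zK'(z)-K(z)-\frac{z^2}{2D(z)}=\Big(\frac13-\frac\gamma4\Big)K'''(0)z^3+O(z^4). \tag{4}
$$
The cubic term is nonzero exactly when $\beta\ne0$. If $m=1$ and $\beta=0$, then $K=\log\cosh$, $D=\cosh^\gamma$ and $zK'-K=z^2/2-z^4/4+z^6/9+O(z^8)$. In that case
$$
d(z)=\frac{\gamma-1}{4}z^4+O(z^6),\qquad\text{and for }\gamma=1,\quad d(z)=\frac{z^6}{144}+O(z^8). \tag{5}
$$
These orders of vanishing are the values of $k$. For $m\ge2$, overdispersion reveals the alternative at rate $n^{-1/4}$.

## 4 Test Statistics

Let $N$ be a power of two, let $2\le M\le N^{1/20}$, and put $h=M\tau_N$. Then
$$
h\le N^{-1/20}\le M^{-1},\qquad Nh^4\ge Nh^{2k-2}\ge M^4. \tag{6}
$$
From $Y_1,\dots,Y_N$, with mean $\bar Y$, compute
$$
A=\frac1N\sum_{t<N}Y_tY_{t+1}-\bar Y^2\quad(m=1),\qquad
A=\frac1N\sum_{t\le N}\frac{Y_t(Y_t-1)}{m(m-1)}-\frac{\bar Y^2}{m^2}\quad(m\ge2).
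$$
Up to end effects, the first is the autocovariance in the lag one score test of Dunsmuir and He. The second measures overdispersion.

For $m=1$ we also use higher cumulants, a standard tool for all-pass models (see Andrews et al., 2007). Smooth the series by $S_1=0$ and $S_{t+1}=(1-h^2)S_t+h^2Y_t$. Let $\hat c_j$ be the $j$th cumulant of the empirical distribution of $\{S_t:N/2<t\le N\}$. Let $\kappa_j(\pi)$ be the $j$th cumulant of the Bernoulli$(\pi)$ law, and put
$$
\hat\Delta_j=jh^{2-2j}\hat c_j-\kappa_j(\bar Y).
$$
The test $\phi_{N,M}$ rejects if $|A|>M/\sqrt N$. When $m=1$ it also rejects if $\max_{3\le j\le k}|\hat\Delta_j|>1/M$.

**Proposition 1.** *In model (1), under Conditions 1 and 2, the size of $\phi_{N,M}$ is at most $C/M$. As $M\to\infty$ its power tends to one, uniformly over $N\ge M^{20}$ and over alternatives with $h\le\rho_N\le2h$.*

The test in Theorem 2 combines these tests over initial segments of dyadic length.

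## 5 Discussions and Conclusions

Theorem 1 applies to the supremum score, likelihood ratio and Wald tests, and to any replacement for them. It does not conflict with results on their null distributions. Dunsmuir and He tie the accuracy of the chi-squared approximation to $(1-\omega)^{-1}/\sqrt n$ being small. For $k=6$ our alternatives can have $1-\omega$ just below $n^{-1/5}$, well inside that range. For binary data the choice of residual changes the exponent itself.

The rates are asymptotic and worst case, and the difficult alternatives have negative $\psi$. We have not treated known nonzero regression effects, varying numbers of trials, or upper bounds with covariates, with $\omega\to-1$, or with large $\rho_n$.

## Supplementary Materials

### S1 Slowly moving Markov chains

Lemma 1 uses the Poisson equation method for time averages (Mattingly et al., 2010). Lemma 2 is a discrete time form of the cumulant scaling of Kubo et al. (1973). We prove the versions needed here.

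Let $y$ range over a finite set. Let the vectors $b(x,y;v)$ and the probabilities $P(y\mid x)$ be analytic in $(x,v)$ near the origin, with
$$
\sum_yP(y\mid x)b(x,y;v)=Bx+O(|x|^2+|v|).
$$
Suppose all eigenvalues of $B$ have negative real part.

Fix a small $c>0$ and a starting point $u_1$. For small $h>0$, define a chain as follows. If $|hu_t|\le c$, draw $y_t$ from $P(\cdot\mid hu_t)$ and set
$$
u_{t+1}=u_t+h\,b(hu_t,y_t;h^2).
$$
Otherwise *restart*, setting $u_{t+1}=0$. Put $\mathcal AG(u)=E\{G(u_{t+1})\mid u_t=u\}-G(u)$. We write $\tilde O(h^J)$ for a function bounded by $C|h|^J(1+|u|)^C$.

**Lemma 1.**

*(a) Every moment of $|u_t|$ is bounded uniformly in $t$ and small $h$.*

*(b) There are linear functionals $\mu_0,\mu_1,\dots$ on polynomials with the following property. Put $\mu^J=\sum_{j<J}h^j\mu_j$. For each polynomial $F$ and each $J$ there is a polynomial $G_h$ in $(u,h)$ such that*
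$$
F=\mu^J(F)+h^{-2}\mathcal AG_h+\tilde O(h^J). \tag{S1}
$$
*If $n|h|^2\ge1$, the average of $F(u_t)$ over any $n$ consecutive times differs from $\mu^J(F)$ by $O\{(n|h|^2)^{-1/2}+|h|^J\}$ in $L^1$.*

*(c) If $x$ is scalar and $P$ does not depend on $x$, then (a) and (b) hold for complex $h$ with $|\arg h|\le1/2$, with the same $\mu_j$.*

*If $b$ and $P$ depend analytically on further parameters, the bounds are locally uniform and the $\mu_j(F)$ are continuous in them.*

*Proof.* Choose a positive definite quadratic form $Q$ with $Bu\cdot\nabla Q\le-c_1Q$. For $|hu|\le c$ the step is $O(h)$ and has mean $h^2Bu+O(ch^2|u|+h^3)$. For $c$ small, Taylor's formula gives
$$
\mathcal AQ^j\le-c_2h^2Q^j+C_jh^2\qquad(j\ge1).
$$
This also holds for $|hu|>c$, where $\mathcal AQ^j=-Q^j$. Iteration proves (a).

For a polynomial $G$, Taylor's formula gives
$$
h^{-2}\mathcal AG=\sum_{j<J}h^j\mathcal A_jG+\tilde O(h^J),
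$$
where each $\mathcal A_j$ maps polynomials to polynomials. The error bound also holds for $|hu|>c$, since there $h^{-1}\le|u|/c$.

The operator $\mathcal A_0$ is $Bu\cdot\nabla$ plus a second order operator with constant coefficients. On homogeneous polynomials of positive degree, $Bu\cdot\nabla$ is invertible, since its eigenvalues are sums of eigenvalues of $B$. So every polynomial is uniquely a constant plus $\mathcal A_0G$ with $G(0)=0$. Solve successively
$$
\mu_0(F)+\mathcal A_0G_0=F,\qquad \mu_j(F)+\mathcal A_0G_j=-\sum_{i=1}^j\mathcal A_iG_{j-i}.
$$
Then $G_h=\sum_{j<J}h^jG_j$ satisfies (S1).

The sum $\sum_t\mathcal AG_h(u_t)$ is a telescoping sum minus a martingale. By (a), the martingale increments are $O(h)$ in $L^2$. The sum is therefore $O(1+h\sqrt n)$ in $L^1$, which proves (b).

For (c), repeat the argument with $Q=|u|^2$, using $\operatorname{Re}h^2\ge|h|^2/2$. Each step is locally uniform and continuous in further parameters. ∎

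Regard $\mu=\sum_jh^j\mu_j$ as a functional whose values are formal power series. Its cumulants are defined from its moments by the usual polynomial formulas.

**Lemma 2.** *Suppose $b$ does not depend on $v$, and let $H(x,p)=\log\sum_yP(y\mid x)e^{p\cdot b(x,y)}$. There is a unique formal series $\Gamma_0(p)$, with no terms of degree below two, such that*
$$
H(\nabla\Gamma_0(p),p)=0. \tag{S2}
$$
*The cumulant of $\mu$ with multi-index $a$, $|a|\ge2$, is $h^{|a|-2}\{\partial^a\Gamma_0(0)+O(h^2)\}$.*

*Proof.* Write $e^H-1=\sum_aH_a(p)x^a$. Every $H_a$ vanishes at $p=0$, and $H_0=O(|p|^2)$. The bilinear part of the sum is $p\cdot Bx$.

By the construction of (S1), $\mu$ is the only functional with $\mu(1)=1$ that annihilates the formal series $\mathcal AG$ for every polynomial $G$. So $\mathcal M(\vartheta)=\mu(e^{\vartheta\cdot u})$ is the only formal series with
$$
\mathcal M(0)=1,\qquad \sum_aH_a(h\vartheta)(h\nabla)^a\mathcal M=0.
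$$
Give $p$ weight one and $v$ weight two. We seek $\mathcal M=\exp\{\Gamma(h\vartheta,h^2)/h^2\}$, where $\Gamma(0,v)=0$ and all terms of $\Gamma$ have weight at least two. The equation becomes
$$
\sum_aH_a(p)(\nabla_p\Gamma+v\nabla_p)^a1=0 .
$$
Its part of weight $i$ is $p\cdot B\nabla\Gamma_{(i)}$ plus a polynomial that vanishes at $p=0$. That polynomial is determined by the parts of $\Gamma$ of lower weight. As in Lemma 1, $p\cdot B\nabla$ is invertible on polynomials vanishing at $p=0$. This determines each $\Gamma_{(i)}$ in turn.

Setting $v=0$ gives (S2), and the same recursion gives uniqueness. The cumulant equals $h^{|a|-2}\partial_p^a\Gamma(0,h^2)$. ∎

### S2 Proofs of Theorems 3 and 1

Put $v=h^2$. Under (3) the recursion is $z_{t+1}=f(z_t,\xi_t)$, where
$$
f(z,\xi)=(1+v)^{-1/2}z-vD(z)\{\xi-K'(z)\}.
$$
Define $I(z)=\int_0^zx/D(x)\,dx$ and $V(z)=I(z)/v+z^2/4$, and let
$$
r(z,\xi)=z\xi-K(z)+V(f(z,\xi))-V(z)-\log\partial_zf(z,\xi). \tag{S3}
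$$
Since $f-z$ is divisible by $v$, the function $r$ is analytic in $(z,v)$ near the origin. Give $z$ weight one and $v$ weight two.

**Lemma 3.** *The Taylor series of $r$ has no terms of weight below $k-1$. Its part of weight $k-1$ has mean zero under $P_0$.*

*Proof.* Let $b_0=-z/2-D(z)\{\xi-K'(z)\}$. Then $f=z+vb_0+3v^2z/8+O(v^3)$. Expanding (S3) gives $r=d(z)+vr_1+O(v^2)$, with $d$ as in (4) and
$$
r_1=\tfrac38zI'+\tfrac12I''b_0^2+\tfrac12zb_0-b_0' .
$$
At $z=0$ we have $r_1=(\xi^2-1)/2+D'(0)\xi$, which has mean zero. Together with (4), this settles $k=3$.

If $k>3$, then $\xi=\pm1$ and $D'(0)=0$, so $r_1$ vanishes at $z=0$. Also $r(-z,-\xi)=r(z,\xi)$, so all terms of odd weight have mean zero. Together with (5), this settles $k=4$.

If $k=6$, then $b_0=-z/2+\sinh z-\xi\cosh z$ and $I'=z\operatorname{sech}z$. Up to $O(z^3)$, the four terms of $r_1$ are
$$
\tfrac38z^2,\qquad \tfrac12-\tfrac12\xi z-\tfrac18z^2,\qquad -\tfrac12\xi z+\tfrac14z^2,\qquad -\tfrac12+\xi z-\tfrac12z^2 .
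$$
They sum to zero. Further,
$$
r(0,\xi)=I(v)/v+v^2/4-\log\{(1+v)^{-1/2}+v\}=O(v^3).
$$
Since $d=O(z^6)$, every term of weight at most four vanishes. ∎

Near the origin, $f(\cdot,\xi)$ has an analytic inverse $g(z,\xi)=z+v\tilde b(z,\xi;v)$, where
$$
\tilde b=z/2+D(z)\{\xi-K'(z)\}+O(v)=\xi-z/2+D'(0)z\xi+O(|z|^2+|v|). \tag{S4}
$$
Let $\tilde r(z,\xi)=r(g(z,\xi),\xi)$ and $\bar r(z)=E_0\tilde r(z,\xi)$. Since $g-z$ has weight at least two, Lemma 3 gives
$$
\tilde r(hu,\xi)=\tilde O(h^{k-1}),\qquad \bar r(hu)=\tilde O(h^k).
$$

For the rest of this section we work under $P_0$. Fix $T$ and a real $w$; constants may depend on both. Let $h=h_ne^s$, with $s$ in the complex rectangle
$$
\mathcal S=\{-1<\operatorname{Re}s<T+1,\ |\operatorname{Im}s|<1/2\}.
$$
Define the backward path and its accumulated remainder by
$$
X_{n+1}=w,\qquad X_t=X_{t+1}+h\tilde b(hX_{t+1},\xi_t;h^2),\qquad R(s)=\sum_{t=1}^n\tilde r(hX_{t+1},\xi_t).
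$$
We impose the restart rule of Section S1, so that Lemma 1(c) applies in reversed time with $B=-1/2$.

**Lemma 4.** *There are events $\mathcal E_n$, with $P_0(\mathcal E_n)\to1$, on which no restart occurs for any $s\in\mathcal S$ when $n$ is large. Moreover $X_11_{\mathcal E_n}\Rightarrow\mathcal G$ in $C^1[0,T]$, and $1_{\mathcal E_n}\sup_{[0,T]}|R|\to0$ in probability.*

*Proof. Step 1: no restart.* Going backwards from $n$, cut time into blocks of length $l=\lceil1/h_n\rceil$. Let $\mathcal E_n$ be the event that the mean of $\xi_t$ in every complete block is at most $h_n^{1/4}$ in modulus. Since $h_n=o(n^{-1/10})$, Hoeffding's inequality gives $P_0(\mathcal E_n)\to1$.

Suppose $z=hX$ starts a block with $|z|\le c/2$. Within the block it moves by $O(h_n)$. By (S4), on $\mathcal E_n$ it ends a complete block at
$$
z+vl\{-z/2+O(|z|^2+h_n^{1/4})\}.
$$
This has modulus at most $(1-|v|l/8)|z|+C|v|lh_n^{1/4}$. By induction, $|hX_t|=O(h_n^{1/4})$ for all $t$ and $s$.

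So on $\mathcal E_n$ there is no restart, and $X_1$ and $R$ are holomorphic on $\mathcal S$. We shall use Cauchy's estimate for holomorphic functions, in the form $\|F\|_{C^2[0,T]}\le C\int_{\mathcal S}|F|$.

*Step 2: the initial state.* On $\mathcal E_n$, (S4) gives
$$
X_1=(1-h^2/2)^nw+\sum_{t=1}^n(1-h^2/2)^{t-1}\big\{h\xi_t+h^2D'(0)X_{t+1}\xi_t+O(|h|^3(1+|X_{t+1}|^2))\big\}.
$$
The first term tends to zero, because $nh_n^2\to\infty$. The terms containing $D'(0)$ are reversed martingale differences. By Lemma 1(a), their sum and the sum of the error terms are both $O(h_n)$ in $L^1$, uniformly on $\mathcal S$. By Cauchy's estimate, these contributions together are negligible in $C^1[0,T]$.

The remaining sum is $\sum_th(1-h^2/2)^{t-1}\xi_t$. It has bounded second moments on $\mathcal S$, so it is tight in $C^1[0,T]$. For real $s,s'$ its covariance tends to $\operatorname{sech}(s-s')$. Lindeberg's theorem identifies the limit as $\mathcal G$.

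*Step 3: the remainder.* The reversed martingale $R-\sum_t\bar r(hX_{t+1})$ is $O(\sqrt n|h|^{k-1})$ in $L^2$. Expand
$$
\bar r(hu)=\sum_{i=k}^{2k-3}h^iF_i(u)+\tilde O(h^{2k-2}),
$$
with polynomials $F_i$, and put $\chi(h)=\sum_ih^i\mu^{k-2}(F_i)$. Lemma 1 gives
$$
E_0|R-n\chi(h)|\le C(\sqrt n|h|^{k-1}+n|h|^{2k-2}).
$$
We claim that $\chi(h)=O(|h|^{2k-2})$. Since $\chi$ is a polynomial, it suffices to consider $h>0$.

Let $\nu$ be the probability measure on $|u|\le c/h$ with density proportional to $e^{-V(hu)}$. There $u^2/4\le V(hu)\le u^2$, so $\nu$ has bounded moments. By (S3),
$$
e^{z\xi-K(z)}e^{-V(z)}=e^{r(z,\xi)}e^{-V(f(z,\xi))}\,\partial_zf(z,\xi). \tag{S5}
$$
Multiply by $G(z/h)$ for a polynomial $G$ and integrate. Change variables on the right and average over $\xi$. Apart from exponentially small boundary terms, this gives
$$
\nu(\mathcal AG)=-\nu\big(E_0[\{e^{\tilde r(hu,\xi)}-1\}\,G(u+h\tilde b)]\big).
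$$
Taking $G=1$ shows that $\nu(\bar r(hu))=O(h^{2k-2})$.

For general $G$, the right side is $-\nu(\bar r(hu)G)+O(h^k)=O(h^k)$. Integrating (S1) against $\nu$ then gives $\nu(F)=\mu^{k-2}(F)+O(h^{k-2})$. Hence
$$
\chi(h)=\nu(\bar r(hu))+O(h^{2k-2})=O(h^{2k-2}),
$$
as claimed. Since $nh_n^{2k-2}\to0$, we have $\sup_{\mathcal S}E_0|R|\to0$. Cauchy's estimate completes the proof. ∎

**Proof of Theorem 3.** For real $s$, let $L(s)=dP_h/dP_0$, and let $\bar L=T^{-1}\int_0^TL(s)\,ds$. The total variation distance is $E_0(1-\bar L)^+$.

For the observed data, let $\Phi_s$ be the forward map taking $z_1/h$ to $z_{n+1}/h$, and put $U(s)=\Phi_s(0)$. Let $\varphi$ be the standard normal density. Changing variables on each interval where $U'\ne0$ gives
$$
\bar L\ge\int\Lambda_n(w)\varphi(w)\,dw,\qquad
\Lambda_n(w)=\frac1{T\varphi(w)}\sum_{s:\,U(s)=w,\ U'(s)\ne0}\frac{L(s)}{|U'(s)|}. \tag{S6}
$$
Here and below, sums are over $s\in[0,T]$.

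Fix $w$. On $\mathcal E_n$ we have $\Phi_s(X_1(s))=w$ for all $s$. At a simple zero of $X_1$, the backward path is the true state path. At such a zero,
$$
U(s)=w,\qquad U'(s)=-\Phi_s'(0)X_1'(s),\qquad L(s)=\Phi_s'(0)\,e^{R(s)-V(hw)}.
$$
The last identity follows by summing (S3) over $t$. The factor $\Phi_s'(0)>0$ cancels in (S6), so
$$
\Lambda_n(w)\ge\frac1{T\varphi(w)}\sum_{s:\,X_1(s)=0,\ X_1'(s)\ne0}\frac{e^{R(s)-V(hw)}}{|X_1'(s)|}.
$$

Now $V(hw)\to w^2/2$ uniformly in $s$. Almost surely $\mathcal G$ has only simple zeros, by Bulinskaya's lemma, and none at $0$ or $T$. At such a path the sum over zeros is continuous in $C^1[0,T]$. By Lemma 4, the lower bound converges in law to
$$
\ell_T=\frac1{T\varphi(0)}\sum_{s:\,\mathcal G(s)=0}\frac1{|\mathcal G'(s)|}.
$$
Jensen's inequality in (S6), followed by the reverse Fatou lemma, gives
$$
\limsup_nE_0(1-\bar L)^+\le E(1-\ell_T)^+.
$$

The Rice formula for weighted zeros (Azaïs and Wschebor, 2009, Chapter 6) states that, for bounded continuous $F$,
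$$
E\sum_{s:\,\mathcal G(s)=0}F(\mathcal G'(s))=T\varphi(0)\,E\{|\mathcal G'(0)|F(\mathcal G'(0))\}.
$$
By monotone convergence, $E\ell_T=1$. A continuous stationary Gaussian process whose covariance tends to zero is ergodic (Maruyama, 1949). Hence $\ell_T\to1$ in $L^1$ as $T\to\infty$. ∎

**Proof of Theorem 1.** Take $h_n=\max(2\underline\rho_n,n^{-1/3})$. For fixed $T$ and large $n$, every component of the mixture satisfies Condition 2 and $\underline\rho_n\le\rho_n\le\bar\rho$. So $\mathcal R_n$ is at least one minus the distance in Theorem 3. ∎

### S3 Proofs of Proposition 1 and Theorem 2

Bars denote averages over $t\le N$. Write $s_z^2=\overline{z^2}-\bar z^2$ and $\rho=\rho_N$.

**Lemma 5.** *Under Conditions 1 and 2, let $N\to\infty$ along alternatives with $0<\rho\le2N^{-1/20}$. Then $\max_{t\le N+1}|z_t|=o_P(1)$ and $\overline{z^2}=O_P(\rho^2)$.*

*(a) If $N(1-\omega)\to\infty$, then $\rho^2\sim\alpha^2/(1-\omega^2)$, $\overline{z^2}=\rho^2\{1+o_P(1)\}$ and $\bar z=o_P(\rho)$.*

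*(b) If $N(1-\omega)$ has a finite limit, then $\rho^2\asymp N\alpha^2$, and $s_z^2/\rho^2$ converges in law to an almost surely positive variable.*

*Proof.* From the first time that $|z_t|>\sqrt\rho$, replace the $\varepsilon_t$ in (2) by independent random signs. They are then bounded martingale differences with conditional variances uniformly $1+o(1)$. Azuma's inequality bounds the probability of a replacement by $2(N+1)e^{-c'/\rho}\to0$. We may therefore use the modified process, for which $Ez_t^2\le C\rho^2$.

In case (a), $\omega^{2N}\to0$ and $\rho^2=o(N\alpha^2)$. Squaring (2) and summing gives
$$
(1-\omega^2)\sum z_t^2=\alpha^2\sum\varepsilon_t^2+2\alpha\omega\sum z_t\varepsilon_t-z_{N+1}^2=N\alpha^2\{1+o_P(1)\}.
$$
Also $E\bar z^2\le C\alpha^2/\{N(1-\omega)^2\}=o(\rho^2)$.

In case (b), $\rho^2/(N\alpha^2)$ has a positive limit. By the martingale functional central limit theorem and summation by parts, $z_{1+\lfloor Nx\rfloor}/(\alpha\sqrt N)$ converges to an Ornstein–Uhlenbeck process or a Brownian motion on $[0,1]$. The limit is almost surely not constant. ∎

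*Remark.* In case (a), if $N\rho^2\to\infty$, the log-likelihood ratio is
$$
\sum\{z_tK'(z_t)-K(z_t)\}+\sum z_t\{\xi_t-K'(z_t)\}=\{1/2+o_P(1)\}N\rho^2,
$$
because the second sum is $O_P(\rho\sqrt N)$.

**Proof of Proposition 1.** *Step 1: the cumulant statistics.* Let $m=1$. Define $\zeta_1=0$ and $\zeta_{t+1}=\zeta_t+h^2(\xi_t-\zeta_t)$. For $t>N/2$,
$$
S_t=\pi_0+\sigma\zeta_t+O(e^{-\sqrt N/2}).
$$

Suppose that, until a restart, $\zeta_t/h$ is a coordinate of a chain as in Lemma 2, with dual variable $p_2$. By Lemma 1(a) and (6), a restart before time $N$ has probability $O(1/N)$.

Let $\mathcal D$ be the largest difference between the first $k$ empirical moments of this coordinate over $N/2<t\le N$ and their values under $\mu^k$. Lemma 1(b) and (6) give $E\mathcal D\le Ch^{k-2}M^{-2}$. Cumulants are polynomials in moments. So when $\mathcal D\le1$ and there is no restart, Lemma 2 gives, for $3\le j\le k$,
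$$
\big|\hat\Delta_j-\sigma^j\{j\partial_{p_2}^j\Gamma_0(0)-K^{(j)}(0)\}\big|\le C\big(h^{2-k}\mathcal D+M^{-2}+|\bar Y-\pi_0|\big). \tag{S7}
$$

*Step 2: size.* We may assume that $M$ is large. Under the null, $\zeta_t$ is itself such a chain, with $H=K(p_2)-p_2\zeta$. Thus $\Gamma_0'=K(p_2)/p_2$, and the term in braces in (S7) vanishes.

The right side of (S7) has mean $O(M^{-2})$, and $E_0|A|=O(N^{-1/2})$. Markov's inequality bounds the size by $C/M$, uniformly on the compact set $\mathcal B$.

*Step 3: the statistic $A$.* Take any sequence of alternatives as in the proposition, with $M\to\infty$. It suffices to find a subsequence along which the power tends to one.

We may assume that $\beta$ and $\rho/h$ converge, and that $N(1-\omega)$ and $\alpha/\rho^2$ have limits in the extended real line. By (6), both $N^{-1/2}$ and the threshold $M/\sqrt N$ are $o(\rho^2)$.

If $m\ge2$, replacing each summand by its conditional mean gives
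$$
A=\overline{\pi^2}-\bar\pi^2+O_P(N^{-1/2}).
$$
Near zero, $\pi_t$ is a bi-Lipschitz function of $z_t$. Hence $\overline{\pi^2}-\bar\pi^2\ge c's_z^2$ with probability tending to one. By Lemma 5 the power tends to one.

If $m=1$, first replace $\xi_{t+1}$ by its conditional mean,
$$
K'(z_{t+1})=K'(\omega z_t)+\alpha\varepsilon_t\{1+o_P(1)\},
$$
where the error is uniform in $t$. Then replace $\xi_t$ and $\xi_t\varepsilon_t$ by their conditional means. This gives
$$
\frac1N\sum_{t<N}\xi_t\xi_{t+1}=\omega\overline{z^2}+\alpha\{1+o_P(1)\}+o_P(\rho^2).
$$
Similarly $\bar\xi=\bar z+o_P(\rho)$. In both cases of Lemma 5, $(1-\omega)\bar z^2=o_P(\rho^2)$. Therefore
$$
A/\sigma^2=\omega s_z^2+\alpha\{1+o_P(1)\}+o_P(\rho^2).
$$

The power tends to one if $|\alpha|/\rho^2\to\infty$. It also does so in case (b), where $\omega\to1$ and $\alpha/\rho^2=O(1/(\rho\sqrt N))\to0$.

Otherwise we are in case (a) with $\alpha=O(\rho^2)$. Then $1-\omega^2\sim\alpha^2/\rho^2\to0$, so $\omega\to1$ by Condition 2. Thus $A/(\sigma^2\rho^2)\to1+\lim\alpha/\rho^2$ in probability. Only the case $\alpha/\rho^2\to-1$ remains.

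*Step 4: the all-pass case.* Put $\lambda=-\alpha/h^2$ and $\theta=(1-\omega)/h^2$. In the remaining case, $\lambda$ has a limit in $[1,4]$ and $\theta/\lambda\to1/2$. The pair $(z_t,\zeta_t)/h$ is a chain as in Lemma 2, with
$$
b=\big(-\theta z-\lambda D(z)\{\xi-K'(z)\},\ \xi-\zeta\big),\qquad Bx=(-\theta z,\ z-\zeta),
$$
and
$$
H=K(z-\lambda p_1D(z)+p_2)-K(z)+\lambda p_1D(z)K'(z)-\theta p_1z-p_2\zeta .
$$
The right side of (S7) is $o_P(1)$. By continuity, it suffices to show that the term in braces is nonzero at the limiting parameters for some $j\in\{3,\dots,k\}$.

Fix those parameters, so that $\theta=\lambda/2$. Let $d_jz^j$ be the first nonzero term of $d$. By (4) and (5), $3\le j\le k$.

Define $\Gamma^*$ by $\Gamma^*(0)=0$ and $\nabla\Gamma^*=(z(p_1),K(p_2)/p_2)$, where $z(p_1)$ is the local solution of $z=\lambda p_1D(z)$. Substitution gives
$$
H(\nabla\Gamma^*,p)=d(z(p_1))=d_j\lambda^jp_1^j+O(p_1^{j+1}).
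$$
By the recursion in Lemma 2, $\Gamma_0-\Gamma^*$ begins in degree $j$. Its leading part $\Pi=\sum_{i=0}^jc_ip_1^ip_2^{j-i}$ satisfies
$$
(p_2-\lambda p_1/2)\,\partial_{p_1}\Pi-p_2\,\partial_{p_2}\Pi=-d_j\lambda^jp_1^j .
$$
Comparing coefficients gives
$$
\tfrac12\lambda j\,c_j=d_j\lambda^j,\qquad (\tfrac12\lambda i+j-i)\,c_i=(i+1)c_{i+1}\quad(0\le i<j).
$$
Hence $c_0\ne0$. By (S7), $\hat\Delta_j\to\sigma^jj\cdot j!\,c_0\ne0$ in probability, while the threshold $1/M$ tends to zero. ∎

**Proof of Theorem 2.** Let $M$ be a large power of two. Put $N_0=M^{20}$, $C=2M$ and $\bar\rho=M\tau_{N_0}/2$. If $n\le N_0$, the alternative set is empty. Otherwise, let $n'$ be the largest power of two not exceeding $n$. For powers of two $N\in[N_0,n']$, put
$$
M_N=\min\{M(n'/N)^{1/20},\ N^{1/20}\}\ge M,\qquad h_N=M_N\tau_N .
$$
Reject if any of the tests $\phi_{N,M_N}$ rejects. The size is $O(\sum_NM_N^{-1})=O(1/M)$.

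The sequence $\rho_N$ is nondecreasing and satisfies $\rho_{2N}\le\sqrt2\,\rho_N$. So if $C\tau_n\le\rho_n\le\bar\rho$, then $\rho_{n'}\ge h_{n'}$ and $\rho_{N_0}<h_{N_0}$. The smallest dyadic $N\ge N_0$ with $\rho_N\ge h_N$ therefore satisfies
$$
\rho_N\le\sqrt2\,h_{N/2}\le2^{1/2+1/4+1/20}h_N<2h_N .
$$
Proposition 1 applies at this $N$. For $M$ large, both error probabilities are below $\eta/2$. ∎

## References

Andrews, B., Davis, R. A. and Breidt, F. J. (2007). Rank-based estimation for all-pass time series models. *Ann. Statist.* **35**, 844–869.

Andrews, D. W. K. and Ploberger, W. (1996). Testing for serial correlation against an ARMA(1,1) process. *J. Amer. Statist. Assoc.* **91**, 1331–1342.

Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields.* Wiley.

Breidt, F. J., Davis, R. A. and Trindade, A. A. (2001). Least absolute deviation estimation for all-pass time series models. *Ann. Statist.* **29**, 919–946.

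Davies, R. B. (1987). Hypothesis testing when a nuisance parameter is present only under the alternative. *Biometrika* **74**, 33–43.

Dembo, A., Poonen, B., Shao, Q.-M. and Zeitouni, O. (2002). Random polynomials having few or no real zeros. *J. Amer. Math. Soc.* **15**, 857–892.

Dunsmuir, W. T. M. and He, J. Y. (2016). Detecting serial dependence in binomial time series II: observation driven models. arXiv:1606.00984.

Hannan, E. J. (1982). Testing for autocorrelation and Akaike's criterion. *J. Appl. Probab.* **19A**, 403–412.

Kubo, R., Matsuo, K. and Kitahara, K. (1973). Fluctuation and relaxation of macrovariables. *J. Statist. Phys.* **9**, 51–96.

Lanne, M., Meitz, M. and Saikkonen, P. (2012). Testing for predictability in a noninvertible ARMA model. HECER Discussion Paper 345.

Maruyama, G. (1949). The harmonic analysis of stationary stochastic processes. *Mem. Fac. Sci. Kyushu Univ. A* **4**, 45–106.

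Mattingly, J. C., Stuart, A. M. and Tretyakov, M. V. (2010). Convergence of numerical time-averaging and stationary measures via Poisson equations. *SIAM J. Numer. Anal.* **48**, 552–577.

Shayevitz, O. and Feder, M. (2011). Optimal feedback communication via posterior matching. *IEEE Trans. Inform. Theory* **57**, 1186–1222.
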